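# Efficient Learning of Algebraic Sets under Gaussian Noise of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Points on an unknown real algebraic set are observed after adding Gaussian noise with an unknown covariance matrix. Existing debiasing methods need this matrix up to a scalar, and for general bounded signals it cannot be estimated at any polynomial rate. We show that a single semidefinite program recovers the covariance and an equation for the signal, with time and sample size polynomial in the dimension and the inverse accuracy. It suffices that the signal satisfies one equation of fixed degree whose leading form is certifiably positive definite. The distribution on the set is arbitrary, the set may be singular, and the noise need not be small. For ellipsoids we determine the minimax rate, $n^{-1/6}$, and attain it efficiently. In fixed dimension we characterize the compact semialgebraic families of equations that admit a polynomial rate: their zero sets must contain no line.

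## 1 Introduction

Much of unsupervised learning rests on the premise that data obey constraints which measurement noise conceals. Principal component analysis looks for linear constraints. Many others are polynomial: normalized signals lie on spheres, randomly rotated signals lie on group orbits, and cluster centers form finite sets. A common model for these situations is
$$X=S+N,\qquad q(S)=0,\qquad N\sim\mathcal N(0,\Sigma)\ \text{ independent of } S. \tag{1}$$
We observe $n$ independent copies of $X\in\mathbb R^d$. Both the polynomial $q$ and the law of $S$ are unknown.

If $\Sigma$ is known, the moments of $S$ can be computed from those of $X$, and $q$ is a null vector of a moment matrix. This gives consistent fits of ellipsoids (Markovsky et al., 2004), hypersurfaces (Usevich and Markovsky, 2016) and general algebraic sets (González-Sanz et al., 2025). These methods take $\Sigma$ as given, at least up to a scalar.

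An unknown $\Sigma$ is much harder to handle. A bounded signal can imitate a Gaussian so well that no polynomial rate is possible, even for $d=1$ (Kotekal, 2024; see also Matias, 2002). Polynomial rates are known when $S$ takes a fixed number of values (Lindsay, 1989; Moitra and Valiant, 2010; Wu and Yang, 2020; Bui, 2026). Another line of work allows noise of unknown law, but requires it to split into independent blocks of coordinates (Gassiat et al., 2022; Capitao-Miniconi and Gassiat, 2023). This leaves open whether an unknown polynomial constraint suffices to estimate an unrestricted $\Sigma$ at a polynomial rate, and whether this can be done efficiently in high dimension. To our knowledge, no such guarantee was available even for arbitrary distributions on an ellipsoid.

We answer both questions positively for equations with a certifiably definite leading form (Theorem 9). The estimator fits a differential operator that annihilates the law of $X$, and reads $\Sigma$ from the fit. We also find the exact rate for ellipsoids (Theorem 10), and show that in fixed dimension lines are the only obstruction to polynomial rates (Theorem 11). We begin with the model and the tools from Gaussian calculus that the estimator uses.

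## 2 Background

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a polynomial $p$, $\|p\|$ is the sum of the absolute values of its coefficients and $Z(p)$ is its real zero set.

Fix an even degree $D\ge2$ and a bound $B\ge3$. The homogeneous part of degree $D$ of $p$ is $p^{\rm top}$. The letter $K$ denotes a quantity of the form $(dB)^{C}$, where $C$ depends only on $D$ and may change between occurrences.

**Sums of Squares.** We write $p\ge_{\rm sos}r$ if $p-r$ is a sum of squares of polynomials. A polynomial $\tau$ is *sos-convex* if $u^\top\nabla^2\tau(z)u$ is a sum of squares in $(z,u)$ (Helton and Nie, 2010). At fixed degree, both conditions are semidefinite constraints of polynomial size.

**Signal Model.** Throughout, $|S|\le B$ almost surely and $0\preceq\Sigma\preceq BI$. We call a polynomial $q$ *definite* if it has degree $D$, its coefficients lie in $[-B,B]$, and
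$$q^{\rm top}(y)\ge_{\rm sos}|y|^D. \tag{2}$$
In Sections 3 and 4 we fix an unknown definite $q$ and put
$$\omega=\big(\mathbb E|q(S)|^D\big)^{1/D}.$$
Model (1) is the case $\omega=0$. Positive values allow the constraint to hold only approximately.

**Gaussian Smoothing.** For a symmetric matrix $\Psi$, let $H_\Psi=\exp(\frac12\nabla^\top\Psi\nabla)$. On polynomials this is a finite sum. It preserves degrees and leading forms, and its inverse is $H_{-\Psi}$. We write $H=H_\Sigma$, so that $Hg(y)=\mathbb E\,g(y+N)$. On polynomials whose degree is bounded in terms of $D$, both $H$ and $H^{-1}$ have norm at most $K$.

**Stein Discrepancies.** An operator $\mathcal S$ is a Stein operator for $X$ if $\mathbb E\,\mathcal Sg(X)=0$ for all test functions $g$. The largest violation over a class of test functions is a Stein discrepancy (Gorham and Mackey, 2015). Lorch et al. (2024) minimize such a discrepancy over operators to learn diffusions. Bleile et al. (2026) show that the objective is convex when the operator is linear in its parameters. We use the same convexity for operators of higher order. Linear moment identities also underlie the recovery of algebraic boundaries from noiseless moments by Lasserre and Putinar (2015).

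## 3 Elliptic Stein Discrepancy

Gaussian integration by parts gives $H(x-\Sigma\nabla)g=y\,Hg$. The constraint $q(S)=0$ therefore makes $q(x-\Sigma\nabla)$ a Stein operator for $X$. This operator is nonlinear in $\Sigma$, so we embed it in a convex family.

**Definition 1 (Operator of a symbol).** For a polynomial $\ell(x,\xi)=\sum\ell_{\alpha\beta}x^\alpha\xi^\beta$ of total degree at most $D$ on $\mathbb R^{2d}$, define
$$\mathcal S_\ell g=\sum\ell_{\alpha\beta}\,x^\alpha\,\partial^\beta g,\qquad \operatorname{Disc}(\ell)=\max_{|\gamma|\le D^2}\big|\mathbb E\,(\mathcal S_\ell x^\gamma)(X)\big|.$$

The discrepancy is convex in $\ell$ and depends on the moments of $X$ up to order $D^2+D$. It may vanish at symbols that say nothing about $\Sigma$, such as those arising from symmetries of the signal. The following constraints make every symbol of small discrepancy informative.

**Definition 2 (Admissible pair).** Let $K_0=(dB)^{C_0}$, with $C_0=C_0(D)$ sufficiently large. A symbol $\ell$ and a form $\tau(x,\xi)$ of degree $D$ are *admissible* if

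1. $\tau$ is sos-convex, $\tau(x,0)=|x|^D$ and $\|\tau\|\le K_0$;
2. $\ell^{\rm top}\ge_{\rm sos}\tau$;
3. $K_0(1+\tau)\ge_{\rm sos}\pm\ell$.

The matrix associated with $\tau$ is given by $(\Sigma_\tau)_{ab}=-\frac1D\,\partial_{\xi_b}\tau(e_a,0)$.

The intended pair is
$$\ell_*(x,\xi)=(H^{-1}q)(x-\Sigma\xi),\qquad \tau_*(x,\xi)=|x-\Sigma\xi|^D, \tag{3}$$
for which $\Sigma_{\tau_*}=\Sigma$.

**Example 3 (Ellipsoid).** For $q(y)=y^\top Ay-1$,
$$\mathcal S_{\ell_*}g=\operatorname{tr}(\Sigma A\Sigma\,\nabla^2g)-2\langle\Sigma Ax,\nabla g\rangle+\big(x^\top Ax-1-\operatorname{tr}A\Sigma\big)g.$$
This is the generator of a linear diffusion plus a quadratic potential. Definition 2 treats the diffusion matrix, the drift and the potential as separate unknowns, coupled only by convex constraints.

### 3.1 Latent Representation

Every operator applied to the observations corresponds to an operator applied to the signal. All proofs are in Appendix B.

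**Lemma 4 (Latent symbol).** Let $\ell'(y,\xi)=\mathbb E\,\ell(y+N+\Sigma\xi,\xi)$. For every polynomial $g$,
$$\mathbb E\,\mathcal S_\ell g(X)=\mathbb E\,(\mathcal S_{\ell'}Hg)(S).$$

**Lemma 5 (Feasibility).** The pair (3) is admissible, and $\operatorname{Disc}(\ell_*)\le K\omega$.

The latent symbol of $\ell_*$ is $q(y)$, so its latent operator takes no derivatives. For any other admissible pair, a single matrix controls both the derivatives in the latent operator and the error in $\Sigma_\tau$.

**Lemma 6 (Normal form).** For every admissible pair there is a positive semidefinite matrix $M$ with $\|M\|\le K$ such that $\|\Sigma_\tau-\Sigma\|_F\le d\|M\|$ and
$$\mathcal S_{\ell'}=\sum_{|\beta|\le D}c_\beta(y)\,(M\nabla)^\beta .$$
Here $\|c_\beta\|\le K$, $\deg c_\beta\le D-|\beta|$, and
$$\sum_{|\beta|=D}c_\beta\,(M\xi)^\beta\ge|M\xi|^D\quad\text{for all }\xi. \tag{4}$$

### 3.2 Properties

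By (4), the latent operator is elliptic along the range of $M$. A measure annihilated by such an operator should be smooth in those directions, whereas $Z(q)$ meets each line in at most $D$ points. The next result turns this conflict into a bound on $M$.

**Proposition 7 (Stability).** For every admissible pair, the matrix of Lemma 6 satisfies
$$\|M\|\le K\big(\operatorname{Disc}(\ell)+\omega\big)^{1/D^2}.$$

The test function $q^D$ isolates the elliptic part of the operator. It is useless, however, if the signal concentrates where $M\nabla q$ is small, for instance near a singularity. The proof therefore tests with $f^D$, where $f$ is a suitable derivative of $q$ chosen by a Newton polygon argument.

## 4 Learning Algebraic Sets

### 4.1 Scope of the Model

The support of $S$ only has to be contained in $Z(q)$. It may have any dimension below $d$.

**Example 8 (Definite equations).** The following signals satisfy a definite equation for a suitable $B$.

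- Any distribution on an ellipsoid, with $D=2$. This includes orbits of orthogonal group actions, and Gaussian mixtures with any number of components whose means have equal norm.
- Any distribution on a union of $k$ ellipsoids or points, with $D=2k$, because (2) is preserved under products.
- Any distribution on a torus of revolution in $\mathbb R^3$, whose equation has leading form $|y|^4$.
- Any distribution on a finite set where $|y|^D$ agrees with a polynomial of lower degree. This covers up to $\binom{d+D-1}{d}$ points in general position, with $B$ governed by the conditioning of the interpolation.

### 4.2 The Discrepancy as a Learning Objective

**Algorithm 1.** *Input:* the sample, $D$, $B$ and a failure probability $\delta\in(0,\frac12)$.

1. Estimate the moments of $X$ up to order $D^2+D$ by medians of means.
2. Minimize the resulting estimate of $\operatorname{Disc}(\ell)$ over admissible pairs $(\ell,\tau)$, to accuracy $1/n$.
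3. Return the symmetric part $\hat\Sigma$ of $\Sigma_\tau$ and the polynomial $\hat q=H_{\hat\Sigma}\,\ell(\cdot,0)$.

Put $\eta_n=\sqrt{\log(1/\delta)/n}$.

**Theorem 9 (Polynomial-time learning).** For fixed $D$, Algorithm 1 runs in time polynomial in $n$, $d$ and $\log B$. It returns a polynomial with $\hat q^{\rm top}\ge_{\rm sos}|y|^D$, and with probability at least $1-\delta$,
$$\|\hat\Sigma-\Sigma\|_F+\mathbb E_S\,\hat q(S)^2\le(dB)^{C(D)}\,(\eta_n+\omega)^{1/D^2}.$$
In particular, under (1), accuracy $\varepsilon$ is reached with $(dB)^{C'(D)}\varepsilon^{-2D^2}\log(1/\delta)$ samples.

The theorem needs no separation, curvature or density assumption, and $\Sigma$ may be singular. The guarantee for $\hat q$ is a residual bound because the signal can satisfy many equations, in which case $q$ itself is not identifiable.

The certificate in (2) serves only the computation. If (2) holds pointwise, replace each sum-of-squares constraint in Definition 2 by its pointwise version. The same proof then gives the same error bound, without the bound on running time.

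### 4.3 Comparison with Finite Mixtures

For finite mixtures, the exponents in earlier worst-case guarantees depend on the number of atoms. In Theorem 9 they depend on the degree of one equation, and the number of atoms may be exponential in $d$ or infinite.

Some dependence on $D$ is to be expected. The instances behind the $d^{\Omega(k)}$ statistical-query lower bound of Diakonikolas et al. (2017) have $k$ collinear means and a common covariance. They satisfy a definite equation of degree $2k$.

## 5 Minimax Rates

We now take $\omega=0$. For ellipsoids, a refined estimator improves the exponent of Theorem 9 to the optimal one.

**Theorem 10 (Rates for definite equations).**

(a) For $D=2$, a polynomial-time estimator satisfies $\|\hat\Sigma-\Sigma\|_F\le K\eta_n^{1/3}$ with probability at least $1-\delta$.

(b) For $D=2$ and $d\ge2$, every estimator has error at least $cn^{-1/6}$ with probability at least $1/4$ on some instance, where $c>0$ is a constant.

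(c) For every even $D$ and $B\ge B_0(D)$, the same lower bound holds with $c_Dn^{-1/(2D)}$.

Part (c) is the one-dimensional construction of Wu and Yang (2020). Part (b) needs two dimensions, and gives a slower rate than their $n^{-1/4}$ for two atoms on a line.

Finally, we fix $d$ and drop definiteness. Let $\mathcal Q$ be a compact semialgebraic set of polynomials of degree at most $D$. Let $R_n(\mathcal Q,B)$ be the minimax value of $\mathbb E\|\hat\Sigma-\Sigma\|_F$ over all models (1) with $q\in\mathcal Q$, $|S|\le B$ and $0\preceq\Sigma\preceq BI$.

**Theorem 11 (Lines are the only obstruction).** The following are equivalent.

(i) No $Z(q)$ with $q\in\mathcal Q$ contains a line.

(ii) For every $B$ there is $c>0$ such that $R_n(\mathcal Q,B)=O(n^{-c})$.

Condition (i) holds whenever the sets $Z(q)$ are compact. It also holds for graphs of nonlinear univariate polynomials. The theorem thus covers polynomial regression with unknown, correlated Gaussian errors in both variables and an arbitrary bounded latent design.

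## 6 Conclusion

One unknown polynomial constraint with a certifiably definite leading form makes the noise covariance learnable in polynomial time, whatever the distribution on the constraint set. For ellipsoids the minimax rate is $n^{-1/6}$, and in fixed dimension polynomial rates are characterized by the absence of lines.

Two questions remain open. For $D>2$, our bounds place the optimal exponent of $1/n$ between $1/(2D^2)$ and $1/(2D)$. We also do not know whether Theorem 11 has a counterpart with polynomial dependence on the dimension.

## References

- F. Bleile, S. Lumpp and M. Drton. Efficient learning of stationary diffusions with Stein-type discrepancies. *AISTATS*, 2026.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.
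- J. Capitao-Miniconi and É. Gassiat. Deconvolution of spherical data corrupted with unknown noise. *Electron. J. Stat.*, 2023.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- L. van den Dries and K. Schmidt. Bounds in the theory of polynomial rings over fields. *Invent. Math.*, 1984.
- É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.
- A. González-Sanz, G. Mordant, Á. Samperio and B. Sen. Estimation of algebraic sets: extending PCA beyond linearity. arXiv preprint, 2025.
- J. Gorham and L. Mackey. Measuring sample quality with Stein's method. *NeurIPS*, 2015.
- P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. ÉNS*, 1979.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
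- J. W. Helton and J. Nie. Semidefinite representation of convex sets. *Math. Program.*, 2010.
- S. Kotekal. Variance estimation in compound decision theory under boundedness. *NeurIPS*, 2024.
- J.-B. Lasserre and M. Putinar. Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.*, 2015.
- B. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 1989.
- L. Lorch, A. Krause and B. Schölkopf. Causal modeling with stationary diffusions. *AISTATS*, 2024.
- I. Markovsky, A. Kukush and S. Van Huffel. Consistent least squares fitting of ellipsoids. *Numer. Math.*, 2004.
- C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.*, 2002.
- A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.
- R. Neuhaus. Computation of real radicals of polynomial ideals II. *J. Pure Appl. Algebra*, 1998.
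- K. Usevich and I. Markovsky. Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra Appl.*, 2016.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

# Supplementary Materials

## A ADDITIONAL BACKGROUND

### A.1 Polynomials and Moments

**(F1)** If $\deg p\le D$, then $2^{D/2}\|p\|(1+|y|^D)\ge_{\rm sos}\pm p$.

To see this, write a monomial as $y^\beta y^\gamma$ with $|\beta|,|\gamma|\le D/2$. Then
$$\pm y^\beta y^\gamma\le_{\rm sos}\tfrac12(y^{2\beta}+y^{2\gamma})\le_{\rm sos}(1+|y|^2)^{D/2}\le_{\rm sos}2^{D/2}(1+|y|^D).$$
The last step holds because a polynomial in $t=|y|^2$ that is nonnegative on $[0,\infty)$ equals $s_0(t)+ts_1(t)$ for sums of squares $s_0,s_1$.

**(F2)** A polynomial $p$ of degree at most $D$ that is bounded by $K$ on $[-1,1]^{2d}$ has $\|p\|\le K$. Indeed, each coefficient is determined by a restriction to at most $D$ variables, where norms are equivalent with constants depending only on $D$.

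**(F3)** There are at most $K$ monomials of degree at most $D^2+D$, and each has variance at most $K$ under $X$. With probability at least $1-\delta$, medians of means therefore estimate all their expectations to within $K\eta_n$. This requires $n\ge C\log(K/\delta)$. For smaller $n$ we have $\eta_n\ge1/K$, and the estimate zero has the stated accuracy.

### A.2 Real Algebraic Geometry

The following facts are used only for Theorem 11. For (G1) and (G2), see Bochnak et al. (1998, Sections 2.6, 2.8 and 3.3).

**(G1)** A proper algebraic subset of an irreducible real algebraic set $V$ has smaller dimension. The singular points of $V$ form such a subset. Near any other point, $V$ is a smooth manifold whose normal space is spanned by the gradients of generators of its vanishing ideal.

**(G2)** Let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set, with $u=0$ wherever $v=0$. Then $|u|^k\le C|v|$ for some positive integer $k$ and some $C$. This is the Łojasiewicz inequality.

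**(G3)** For all $d,t$ there is $F=F(d,t)$ with the following property. A real algebraic subset of $\mathbb R^d$ defined in degree at most $t$ has at most $F$ irreducible components, and their vanishing ideals are generated in degree at most $F$. This combines the degree bounds for real radicals (Neuhaus, 1998) with those for minimal primes (van den Dries and Schmidt, 1984).

## B PROOFS

### B.1 Proof of Lemma 4

Take $g(x)=e^{\langle\xi,x\rangle}$, so that $\mathcal S_\ell g=\ell(x,\xi)g$. Tilting the law of $N$ by $e^{\langle\xi,N\rangle}$ shifts it by $\Sigma\xi$. Hence
$$\mathbb E\,(\mathcal S_\ell g)(y+N)=e^{\langle\xi,y\rangle+\xi^\top\Sigma\xi/2}\,\ell'(y,\xi)=(\mathcal S_{\ell'}Hg)(y).$$
Differentiating in $\xi$ at zero gives this identity for all monomials $g$. Now average over $y=S$. ∎

### B.2 Proof of Lemma 5

The Hessian form of $|y|^D$ is
$$D|y|^{D-2}|u|^2+D(D-2)|y|^{D-4}\langle y,u\rangle^2,$$
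which is a sum of squares. Linear substitutions preserve sums of squares, so $\tau_*$ satisfies condition 1 when $C_0$ is large.

The polynomial $H^{-1}q$ has leading form $q^{\rm top}$ and norm at most $K$. Substituting $y=x-\Sigma\xi$ in (2) and (F1) gives conditions 2 and 3.

Finally, $\ell_*'=HH^{-1}q=q$. Lemma 4 gives, for $|\gamma|\le D^2$,
$$|\mathbb E\,(\mathcal S_{\ell_*}x^\gamma)(X)|=|\mathbb E\,q(S)(Hx^\gamma)(S)|\le K\omega.\qquad∎$$

### B.3 Proof of Lemma 6

The form $\tau$ is convex, even and homogeneous, so $\tau^{1/D}$ is a seminorm on $\mathbb R^{2d}$. Put $\nu(\xi)=\tau(\Sigma\xi,\xi)^{1/D}$. Apply John's ellipsoid theorem on the orthogonal complement of the kernel of $\nu$. It gives a positive semidefinite $M$ with
$$|M\xi|\le\nu(\xi)\le\sqrt d\,|M\xi|.$$
Since $\|\tau\|\le K_0$, we have $\|M\|\le K$. The triangle inequality and $\tau(y,0)=|y|^D$ give
$$\big|\tau(y+\Sigma\xi,\xi)^{1/D}-|y|\big|\le\sqrt d\,|M\xi|. \tag{5}$$

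Set $y=e_a-\Sigma\xi$ in (5). The functions $\tau(e_a,\xi)^{1/D}$ and $|e_a-\Sigma\xi|$ both equal one at $\xi=0$ and are differentiable there. Their gradients at zero are the $a$-th rows of $-\Sigma_\tau$ and $-\Sigma$. These rows therefore differ by at most $\sqrt d\|M\|$, and so $\|\Sigma_\tau-\Sigma\|_F\le d\|M\|$.

By condition 3 and (5),
$$|\ell'(y,\xi)|\le K_0\Big(1+\mathbb E\big(|y+N|+\sqrt d\,|M\xi|\big)^D\Big)\le K(1+|y|+|M\xi|)^D.$$
A polynomial that is bounded on a line is constant on it. Thus $\ell'$ is unchanged when $\xi$ is translated by an element of $\ker M$.

Define $\lambda(y,\zeta)=\ell'(y,M^+\zeta)$, where $M^+$ is the pseudoinverse. Then $\ell'(y,\xi)=\lambda(y,M\xi)$ and $|\lambda(y,\zeta)|\le K(1+|y|+|\zeta|)^D$. By (F2), $\|\lambda\|\le K$. Writing $\lambda=\sum_\beta c_\beta(y)\zeta^\beta$ gives the stated form of the operator.

The part of $\ell'$ of degree $D$ in $\xi$ is $\ell^{\rm top}(\Sigma\xi,\xi)$. By condition 2, it is at least $\nu(\xi)^D\ge|M\xi|^D$. This is (4). ∎

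### B.4 Proof of Proposition 7

Put $\rho=\|M\|$, $\bar\rho=\min(\rho,1)$ and $\eta=\operatorname{Disc}(\ell)+\omega$. Since $\rho\le K$, we may assume $\rho>0$ and $\eta\le1$, and it suffices to prove $\bar\rho^{D^2}\le K\eta$. Lemma 4 with $g=H^{-1}G$ gives
$$|\mathbb E\,\mathcal S_{\ell'}G(S)|\le K\eta\|G\|\qquad\text{whenever }\deg G\le D^2. \tag{6}$$

*Step 1: derivatives of $q$.* Write $\nabla'=M\nabla/\rho$ and $\|f\|_{L^D}=(\mathbb E|f(S)|^D)^{1/D}$. Define
$$a_j=\max_{|\beta|=j}\|(\nabla')^\beta q\|_{L^D}.$$
Then $a_0=\omega$, and $a_j=0$ for $j>D$. Let $v$ be a unit eigenvector of $M$ with eigenvalue $\rho$. Then $\langle v,\nabla'\rangle=\langle v,\nabla\rangle$, and
$$\langle v,\nabla\rangle^Dq=D!\,q^{\rm top}(v)\ge1.$$
Expanding the left side shows that $a_D\ge d^{-D/2}$.

*Step 2: choice of scale.* Let $\theta=1/K$ be a small number, to be fixed in Step 3. For each of the $D+1$ radii $r=\bar\rho\,\theta^s$, $s=0,\dots,D$, choose an index $j\in\{1,\dots,D\}$ that maximizes $a_jr^j$. Two of these radii, $r$ and $r'\le\theta r$, share an index $J$. Maximality at $r$ gives
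$$a_j\le a_Jr^{J-j}\quad(j\ge1),\qquad a_J\ge a_Dr^{D-1}\ge\bar\rho^{\,D-1}/K. \tag{7}$$

We may also assume that
$$a_{J-1}\le\theta r\,a_J. \tag{8}$$
For $J\ge2$, this follows from maximality at $r'$. If $J=1$ and (8) fails, then $\eta\ge a_0>\theta ra_1\ge\bar\rho^{\,D}/K$, which already proves the claim.

Choose $f=(\nabla')^\beta q$ with $|\beta|=J-1$ such that one coordinate of $\nabla'f$ has $L^D$ norm $a_J$. By (7) and (8),
$$\|f\|_{L^D}\le\theta\,ra_J,\qquad\|(\nabla')^\gamma f\|_{L^D}\le r^{-|\gamma|}\,ra_J\quad(\gamma\ne0). \tag{9}$$

*Step 3: the test function $f^D$.* By the product rule, $\mathcal S_{\ell'}(f^D)$ is a sum of at most $K$ terms, counted with multiplicity, of the form
$$\rho^{|\beta|}c_\beta(y)\prod_{i=1}^D(\nabla')^{\beta_i}f,\qquad\beta_1+\dots+\beta_D=\beta,\quad|\beta|\le D.$$

If every $\beta_i$ is nonzero, then every $|\beta_i|$ equals one. These terms add up to $D!\sum_{|\beta|=D}c_\beta(M\nabla f)^\beta$. By (4), their total expectation is at least $\rho^Da_J^D$.

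Every other term contains an undifferentiated factor $f$. We have $|c_\beta(S)|\le K$ and $r\le\rho$. Hölder's inequality and (9) bound the absolute expectation of such a term by
$$K\theta\,(ra_J)^D(\rho/r)^{|\beta|}\le K\theta\,\rho^Da_J^D.$$
This $K$ does not depend on $\theta$. Choose $\theta$ so that these terms total at most $\frac12\rho^Da_J^D$.

Since $\deg f^D\le D^2$ and $\|f^D\|\le K$, (6) and (7) now yield
$$K\eta\ge\tfrac12\rho^Da_J^D\ge\bar\rho^{\,D+D(D-1)}/K=\bar\rho^{\,D^2}/K.\qquad∎$$

### B.5 Proof of Theorem 9

*Accuracy.* Every admissible symbol has $\|\ell\|\le K$, by conditions 1 and 3 and (F2). On the event in (F3), the estimated discrepancy is therefore within $K\eta_n$ of the true one, uniformly over admissible pairs. By Lemma 5, the computed pair has $\operatorname{Disc}(\ell)\le K\eta$, where now $\eta=\eta_n+\omega$.

The left side of the claimed bound is always at most $K$, so we may assume $\eta\le1$. Proposition 7 gives $\rho=\|M\|\le K\eta^{1/D^2}$. Lemma 6 then bounds $\|\hat\Sigma-\Sigma\|_F$ by $d\rho$, because symmetrization does not increase the error.

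Next apply (6) to $G=c_0=H\ell(\cdot,0)$. Each term of $\mathcal S_{\ell'}c_0$ other than $c_0^2$ contains a factor $M$. Hence $\mathbb E\,c_0(S)^2\le K(\eta+\rho)$. Also
$$\|\hat q-c_0\|\le K\|\hat\Sigma-\Sigma\|_F\le K\rho.$$
Together these give $\mathbb E_S\,\hat q(S)^2\le K\eta^{1/D^2}$. The leading form of $\hat q$ is $\ell^{\rm top}(y,0)\ge_{\rm sos}|y|^D$.

*Running time.* Introduce a Gram matrix for each sum-of-squares constraint. Step 2 becomes a semidefinite program of size $d^{O(D^2)}$, in which $\ell$, $\tau$ and the Gram matrices are bounded by $K$.

With $z=(x,\xi)$, the pair $\tau=|z|^D$, $\ell=2|z|^D$ is admissible. By the Hessian formula in B.2 and the inequalities in (F1), all its Gram matrices can be chosen at least $I$. Given this strictly feasible point, the ellipsoid method finds a feasible point within $1/n$ of the optimum in polynomial time (Grötschel et al., 1988). ∎

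### B.6 Proof of Theorem 10

**Part (a).** Let $A$ be the matrix of $q^{\rm top}$, so that $I\preceq A\preceq KI$, and let $C=\operatorname{Cov}(S)$. For a polynomial $g$ of degree at most four, put
$$W=\mathbb E\nabla^2g(X),\qquad U=\mathbb E\,X\nabla g(X)^\top,\qquad T=\begin{pmatrix}\mathbb E\,XX^\top g(X)&U\\U^\top&W\end{pmatrix}.$$
Hats denote estimates computed from (F3), and we work on that event. Let $\kappa=K_2\eta_n$. The quantities $K_1,K_2,K_3$ below have the form $K$ and are chosen sufficiently large, in this order. The estimator solves two convex programs.

1. Maximize $\log\det(\hat W+2\kappa I)$ to additive accuracy one, over $g$ satisfying
$$\|g\|\le K_1,\qquad|\hat{\mathbb E}g|,\ |\hat{\mathbb E}Xg|,\ |\hat{\mathbb E}\nabla g|\le\kappa,\qquad\hat T\succeq-\kappa I.$$
Keep $\hat U$ and $\bar W=\hat W+2\kappa I\succeq\kappa I$ from the solution.

2. Return a maximizer of $\operatorname{tr}\Psi$, to accuracy $\kappa$, over symmetric $\Psi$ satisfying
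$$\|\Psi\|\le2B,\qquad\Psi\preceq\widehat{\operatorname{Cov}}(X)+\kappa I,\qquad\|(\hat U-\Psi\bar W)\bar W^{-1/2}\|\le K_3\sqrt\kappa.$$

We choose $K_2$ so that $\widehat{\operatorname{Cov}}(X)$, and all estimated quantities with $\|g\|\le K_1$, are accurate to $\kappa/2$. We may assume $\kappa\le1$.

*Latent form.* Put $G=Hg$, $Y=\mathbb E\,SS^\top G(S)$ and $R=\mathbb E\,S\nabla G(S)^\top$. Lemma 4 gives
$$\mathbb Eg=\mathbb EG,\qquad\mathbb E\nabla g=\mathbb E\nabla G,\qquad\mathbb EXg=\mathbb ESG+\Sigma\,\mathbb E\nabla G,\qquad W=\mathbb E\nabla^2G,$$
and
$$T=P\begin{pmatrix}Y&R\\R^\top&W\end{pmatrix}P^\top+\begin{pmatrix}\Sigma\,\mathbb EG&0\\0&0\end{pmatrix},\qquad P=\begin{pmatrix}I&\Sigma\\0&I\end{pmatrix}. \tag{10}$$
In particular, $U=R+\Sigma W$.

*The first program makes $\bar W$ large.* For $g_*=H^{-1}(q^2)$, the quantities $\mathbb EG$, $\mathbb ESG$, $\mathbb E\nabla G$, $Y$ and $R$ all vanish, and
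$$W_*=2\,\mathbb E\nabla q(S)\nabla q(S)^\top\succeq8ACA.$$
Thus $g_*$ is feasible.

Let $\lambda$ be the largest eigenvalue of $\bar W^{-1}(\hat W_*+2\kappa I)$. Compare the solution $g$ with $(1-t)g+tg_*$ at $t=1/(2d)$. Near-optimality gives $t\lambda(1-t)^{d-1}\le e$, so $\lambda\le11d$. Therefore
$$ACA\preceq K\bar W. \tag{11}$$

*The matrix $\Sigma$ is feasible for the second program.* For the computed $g$, the constraints and (10) give
$$|\mathbb EG|,\ |\mathbb ESG|\le K\kappa,\qquad\begin{pmatrix}Y&R\\R^\top&W\end{pmatrix}\succeq-K\kappa I.$$
Since $\mathbb E\,q(S)G(S)=0$, we get $|\operatorname{tr}AY|\le K\kappa$. Together with $A\succeq I$ and $Y\succeq-K\kappa I$, this implies $\|Y\|\le K\kappa$.

Cauchy–Schwarz for the shifted block matrix now gives $|Rv|^2\le K\kappa\,v^\top\bar Wv$ for all $v$. Moreover, $\|\hat U-\Sigma\bar W-R\|\le K\kappa$ and $\|\bar W^{-1/2}\|\le\kappa^{-1/2}$. Hence $\Sigma$ is feasible for large $K_3$.

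The points $g=0$ and $\Psi=\Sigma$ satisfy their constraints with inverse-polynomial slack. The ellipsoid method therefore solves both programs in polynomial time.

*Error.* Let $\Delta=\hat\Sigma-\Sigma$. Since both $\hat\Sigma$ and $\Sigma$ are feasible, $\Delta\bar W\Delta\preceq K\kappa I$. Since $\operatorname{Cov}(X)=C+\Sigma$, we also have $\Delta\preceq C+2\kappa I$. With (11),
$$\Delta A\Delta A\Delta\preceq\Delta A(C+2\kappa I)A\Delta\preceq K\kappa I.$$
It follows that $(A^{1/2}\Delta A^{1/2})^3\preceq K\kappa I$, so every eigenvalue of $\Delta$ is at most $K\kappa^{1/3}$. Finally, $\operatorname{tr}\Delta\ge-\kappa$, so every eigenvalue is also at least $-K\kappa^{1/3}$. This proves (a).

**A two-point bound.** We use the standard moment-matching argument (cf. Wu and Yang, 2020). For $i=1,2$, let $U_i=S_i+N_i$, where $S_i$ is bounded and centered and $N_i\sim\mathcal N(0,\Psi_i)$ is independent of $S_i$. Suppose that $\Psi_1\ne\Psi_2$ and that $U_1,U_2$ have equal moments of all orders below $m$.

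Let $Z$ be an independent standard Gaussian vector. Relative to the law of $Z$, the vector $sU_i+Z$ has density
$$f_i(x)=\mathbb E\exp\big(s\langle U_i,x\rangle-s^2|U_i|^2/2\big).$$
For small $s$, Jensen's inequality gives $f_i\ge1/2$. Since $\mathbb E|U_i|^j\le(C_1j)^{j/2}$ for a constant $C_1$,
$$\mathbb E\,(f_1-f_2)(Z)^2=\sum_{j\ge m}\frac{s^{2j}}{j!}\big|\mathbb EU_1^{\otimes j}-\mathbb EU_2^{\otimes j}\big|^2=O(s^{2m}).$$
The $\chi^2$ divergence between the two laws is thus $O(s^{2m})$.

For $s=cn^{-1/(2m)}$ with small $c$, the laws of $n$ samples are within $1/2$ in total variation. The signals are $sS_i$ and the noise covariances are $I+s^2\Psi_i$. Under one of the two models, every estimator therefore errs by $\Omega(n^{-1/m})$ with probability at least $1/4$.

**Part (b).** In the first two coordinates, let $S_1$ take each of the values $(\pm6^{1/4},0)$ with probability $1/5$, and each of $(0,\pm1)$ with probability $3/10$. All other coordinates are zero. The two variances are $2\sqrt6/5$ and $3/5$, and both marginal fourth cumulants equal $-12/25$.

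Put $\Psi_1=\frac{2\sqrt6-3}{5}e_2e_2^\top$, and obtain $(S_2,\Psi_2)$ by exchanging the first two coordinates. The second and fourth cumulants of $U_1$ are invariant under this exchange, and its odd moments vanish. The two-point bound therefore applies with $m=6$.

The signal $sS_1$ satisfies the definite equation
$$y_1^2+\sqrt6\,y_2^2+\sum_{a>2}y_a^2-\sqrt6\,s^2=0,$$
and $sS_2$ satisfies the exchanged equation.

**Part (c).** Let $S_1$ be the $D$-point Gauss–Hermite quadrature of $\mathcal N(0,1)$, placed on the first axis, with $\Psi_1=0$. Let $S_2=0$ and $\Psi_2=e_1e_1^\top$. The moments agree below order $m=2D$.

With $\mathrm{He}_D$ the monic Hermite polynomial, the two signals are zeros of
$$s^D\mathrm{He}_D(y_1/s)-y_1^D+|y|^D\qquad\text{and}\qquad|y|^D,$$
respectively. Both polynomials are definite for $B\ge B_0(D)$. ∎

### B.7 Proof of Theorem 11

**(ii) ⇒ (i).** Suppose some $Z(q)$ contains a line. Choose $B$ so that this line meets the open ball of radius $B$. For any $k$, place the construction of Theorem 10(c), with $k$ quadrature points, on a short segment of the line. This gives $R_n(\mathcal Q,B)\ge c_kn^{-1/(2k)}$ for every $k$, so (ii) fails.

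**(i) ⇒ (ii).** The main step is identifiability from boundedly many moments.

*Claim.* There is $m=m(d,D)$ with the following property. Let two models (1) have bounded signals and equations $q_1,q_2$ of degree at most $D$ whose zero sets contain no line. If their observations have equal moments up to order $m$, then $\Sigma_1=\Sigma_2$.

Assume the claim. Consider the set of pairs consisting of $\Sigma$ and the vector $\mathbf m$ of moments of $X$ up to order $m$, as the model ranges over the class. By Carathéodory's theorem, signals with a bounded number of atoms realize all such pairs. The set is therefore a polynomial image of a compact semialgebraic set, and so is compact and semialgebraic.

By the claim and (G2), any two of its elements satisfy $\|\Sigma-\Sigma'\|_F^k\le C|\mathbf m-\mathbf m'|$. Choosing the element whose moments are closest to the empirical moments gives risk $O(n^{-1/(2k)})$.

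It remains to prove the claim. Suppose that $\Delta=\Sigma_2-\Sigma_1$ is nonzero, and let $E$ be its range.

*Step 1: an operator annihilating the first signal.* Apply Lemma 4 in both models to the symbol $(H_{-\Sigma_2}q_2)(x-\Sigma_2\xi)$. Let $\tilde q=H_{-\Delta}q_2$, and let $L$ be the operator with symbol $\tilde q(y-\Delta\xi)$. Equality of the moments gives
$$\mathbb E\,LG(S_1)=0\qquad\text{whenever }\deg G\le m-D. \tag{12}$$

Write $\tilde q(y-\Delta\xi)=\sum_jQ_j(y;\xi)$, with $Q_j$ homogeneous of degree $j$ in $\xi$. For each $y$, some $Q_j(y;\cdot)$ is nonzero. Otherwise $\tilde q$ would vanish on $y+E$. Since $H_\Delta$ differentiates only along $E$, so would $q_2=H_\Delta\tilde q$, and $Z(q_2)$ would contain a line.

*Step 2: a noncharacteristic normal.* Let $V\subseteq Z(q_1)$ be an algebraic set that contains the support of $S_1$ and is defined in degree at most $t$. Let $V_0$ be an irreducible component of $V$. Let $j$ be the largest index for which $Q_j(y;\cdot)\not\equiv0$ at some $y\in V_0$.

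We show that there is a polynomial $f$ of degree at most $F(d,t)$, vanishing on $V_0$, such that
$$Q_j(y;\nabla f(y))\not\equiv0\quad\text{on }V_0. \tag{13}$$
For $j=0$, take $f=0$. For $j\ge1$, suppose that no such $f$ exists.

By irreducibility and (G1), $V_0$ has a nonempty relatively open set $O$ of nonsingular points at which $Q_j(y;\cdot)\not\equiv0$. Shrink $O$ so that its projection onto $E^\perp$ has constant rank. For $y_0\in O$, the fiber $\Gamma=O\cap(y_0+E)$ is then a manifold with tangent spaces $T_yO\cap E$. Its normal vectors within $E$ are exactly the projections onto $E$ of the normal vectors of $O$.

The form $Q_j(y;\xi)$ depends only on the projection of $\xi$ onto $E$. It is also the same for all $y\in\Gamma$. Indeed, moving $y$ along $E$ translates the degree-$j$ polynomial $\xi\mapsto\tilde q(y-\Delta\xi)$, which preserves its leading form. By (G1), (G3) and our supposition, every normal vector $u\in E$ of $\Gamma$ is thus a zero of the nonzero form $Q_j(y_0;\cdot)$.

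We now use the classical linearity of the fibers of a degenerate Gauss map (cf. Griffiths and Harris, 1979), and include the argument. The normal bundle $\mathcal B=\{(y,u)\}$ of $\Gamma$ within $E$ has dimension $\dim E$. The image of the map $(y,u)\mapsto u$ has empty interior in $E$, so this map is nowhere a submersion. On a small open set where its rank is constant, its image is a manifold $\Omega$ and its fibers have dimension $\dim E-\dim\Omega>0$.

The one-form $\langle u,dy\rangle$ vanishes on $\mathcal B$, and hence so does its exterior derivative. Any two tangent vectors $(\dot y,\dot u)$ and $(\dot y',\dot u')$ at a point of $\mathcal B$ therefore satisfy
$$\langle\dot y,\dot u'\rangle=\langle\dot y',\dot u\rangle.$$
Taking $\dot u=0$ shows that the fiber over $u$ is everywhere tangent to the fixed subspace $E\cap(T_u\Omega)^\perp$. This subspace has the same dimension as the fiber, so the fiber is locally affine. Hence $Z(q_1)$ contains a segment, and therefore a line. This contradiction proves (13).

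*Step 3: the dimension drops.* By (G3), there is a polynomial $p$ of degree at most $F(d,t)^2$ that vanishes on the other components of $V$ but not identically on $V_0$. Put
$$h=p^{D+1}Q_j(y;\nabla f),\qquad G=p^{D+1}f^jh.$$
By (13) and irreducibility, $h\not\equiv0$ on $V_0$.

At points of $V_0$, the operator $L$ has order at most $j$ and $f$ vanishes, so $LG=j!\,h^2$. On the other components, $G$ vanishes to order $D+1$, so $LG=0=j!\,h^2$. If $m$ is large enough in terms of $d$, $D$ and $t$, then (12) gives $h(S_1)=0$ almost surely.

Add one such equation $h=0$ to $V$ for each of its components. By (G1), the resulting algebraic set has smaller dimension. It still contains the support of $S_1$, and it is defined in degree bounded in terms of $d$, $D$ and $t$.

Starting from $V=Z(q_1)$, we reach the empty set after at most $d+1$ rounds, and all rounds are valid for some $m=m(d,D)$. The support of $S_1$ is nonempty, so this is a contradiction. Hence $\Delta=0$. ∎
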